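# Bandit Optimal Transport: Minimax Rates and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimal transport, a learner repeatedly chooses a coupling of two known distributions and observes only its noisy total cost. We determine the minimax regret, up to logarithmic factors, in three settings. For marginals with $M\ge K$ atoms, it is $\min\{T,M\sqrt{KT}\}$. For marginals in dimensions $p\ge q$ and $\alpha$-Hölder costs with $\alpha\le2$, it is $T^{1-\alpha/(2\alpha+2p+q)}$. With entropic regularization, it is $T^{1-2\alpha/(4\alpha+2p+q)}$ for every $\alpha>0$. We attain the first two rates in polynomial time, even against adversarial costs. The main tool is an efficient linear bandit algorithm with regret $\tilde O(\sqrt{mNT})$ on any polytope given by $N$ nonnegative variables and $m$ equations.

## 1 Introduction

Consider a planner who matches two populations day after day, such as drivers with requests or warehouses with stores. The populations are known, so every plan must have the same two marginals. The cost of each pairing is unknown, and only a noisy total is reported at the end of the day.

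How quickly can a good plan be learned from these totals? Croissant [11] introduced this problem and gave optimistic algorithms whose regret ranges from $\tilde O(\sqrt T)$ to $O(T)$, depending on the regularity of the cost.

To our knowledge, the optimal rate has not been determined for any nonparametric class of costs. There is also a computational gap. For general marginals with $M\ge K$ atoms, known polynomial-time methods guarantee $\tilde O(MK\sqrt T)$, which is $\sqrt K$ times what is possible in exponential time.

We close this gap and establish the following rates, up to a squared logarithm.

| Marginals | Costs | Objective | Minimax regret |
|---|---|---|---|
| $M\ge K\ge2$ atoms, worst case | bounded | Kantorovich | $\min\{T,M\sqrt{KT}\}$ |
| dimensions $p\ge q$, densities bounded above and below | Hölder, $\alpha\le2$ | Kantorovich | $T^{1-\frac{\alpha}{2\alpha+2p+q}}$ |
| dimensions $p\ge q$, uniform | Hölder, any $\alpha$, fixed in time | entropic | $T^{1-\frac{2\alpha}{4\alpha+2p+q}}$ |

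Thus the larger dimension counts twice, and regularization doubles the effective smoothness. Our main algorithm uses only the fact that couplings satisfy few equations, so it applies to every bounded linear program in standard form.

## 2 Problem Definition

The learner knows the horizon $T\ge2$ and two distributions $\mu,\nu$. Let $\Pi(\mu,\nu)$ be the set of their couplings. Costs $c_1,\dots,c_T$ with values in $[-1,1]$ are fixed in advance. In each round $t$:

1. The learner chooses $\pi_t\in\Pi(\mu,\nu)$.
2. It observes $\ell_t=\int c_t\,d\pi_t+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians.
3. It incurs $J_t(\pi_t)$, where $J_t(\pi)=\int c_t\,d\pi+\lambda\,\mathrm{KL}(\pi\|\mu\otimes\nu)$.

The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^TJ_t(\pi_t)-\min_{\pi\in\Pi(\mu,\nu)}\sum_{t=1}^TJ_t(\pi).$$
We study the *Kantorovich* objective, $\lambda=0$, until Section 7, which treats the *entropic* objective with known $\lambda>0$. The *stochastic* case of [11] is the one in which all $c_t$ are equal. All our lower bounds hold in that case.

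For marginals on $[0,1]^p$ and $[0,1]^q$, with $p\ge q\ge1$, we use the Hölder ball $\mathcal H^\alpha$. Put $r=\lceil\alpha\rceil-1$. A cost is in $\mathcal H^\alpha$ if its partial derivatives of orders $0,\dots,r$ are bounded by $1$ and those of order $r$ are $(\alpha-r)$-Hölder with constant $1$.

Constants in Sections 4 and 5 are absolute. Later ones may depend on $p,q,\alpha,\lambda$ and the density bounds. We write $\circ$ for the coordinatewise product.

## 3 Background

**Bandit Optimal Transport.** Croissant [11] treats both objectives by embedding couplings in a Hilbert space. The resulting bounds depend on a norm of the cost and on the decay of its coefficients in a basis, so they are normalized differently from ours. When the cost is known and the marginals are sampled, the estimation rate for the optimal value depends on the *smaller* dimension, in the same range $\alpha\le2$ [15].

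**Linear Bandits on Polytopes.** Exponential weights over $V$ vertices in dimension $d$ has regret $O(\sqrt{dT\ln V})$ [3]. A polytope with $N$ nonnegative variables and $m$ equations has at most $N^m$ vertices. The rate of our Theorem 1 was therefore attainable in exponential time, and our contribution there is efficiency.

General efficient methods give $\tilde O(d\sqrt T)$ [14]. Better efficient bounds are known for special polytopes, including permutations, through approximation of the permanent [7], and paths in acyclic graphs [19]. Our planted lower bound adapts the multitask constructions of [9, 16], which include matchings.

**Marginal Constraints.** Chen et al. [8] run Follow-the-Regularized-Leader (FTRL) jointly over conditional distributions that are tied by constraints on their marginal. They observe a sampled pair and its loss. We also optimize over the whole constrained set, but a single total requires a different regularizer and estimator. We match the exploration to the curvature of the regularizer, as in [1], and add a small log-barrier, as in [4].

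**Lewis Weights.** These weights are due to Lewis [18], and the contraction argument below is due to Cohen and Peng [10]. Lee and Sidford [17] built interior point methods from them. Weights with an added uniform floor appear in [2].

**Approximating Couplings.** Block approximation comes from [5]. Lemma 4 adapts to Hölder costs a second-order estimate of Carlier, Pegon and Tamanini [6]. The smoothness of entropic potentials was used in [13].

## 4 Algorithm

Let $\mathcal P=\{x\in\mathbb R^N:x\ge0,\ Ax=b\}$ be bounded, where $A\in\mathbb R^{m\times N}$ has rank $m<N$. Its columns $a_i$ are nonzero by boundedness. We assume that $\mathcal P$ contains a strictly positive point. This can be arranged by deleting identically zero coordinates and redundant equations.

In this section the learner plays $z_t\in\mathcal P$ and observes $\ell_t=\langle c_t,z_t\rangle+\varepsilon_t$. We require only that $|\langle c_t,x\rangle|\le1$ on $\mathcal P$ and that $\varepsilon_t$ is conditionally centered and $1$-subgaussian.

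Changing every coordinate by a small factor produces too weak a signal. We instead increase a few random coordinates by large factors and project back onto $Ax=b$. The danger is that the projection makes some coordinate negative. Sampling with Lewis weights prevents this, so we construct a regularizer whose curvature is governed by those weights.

Let $x^\circ$ be the average of $N$ points of $\mathcal P$, the $i$-th of which maximizes $x_i$. Define $\Omega=(1-\frac1T)\mathcal P+\frac1Tx^\circ$. Then
$$x'_i\le NT\,x_i\qquad\text{for all }x'\in\mathcal P,\ x\in\Omega.\tag{1}$$
Put $L=\ln(NT)$ and define $\theta$ by $1/\theta=1+1/(2\ln(2N))$, so that $1-\theta\ge1/(3L)$. For $x>0$ and positive definite $Q\in\mathbb R^{m\times m}$, let
$$F(x,Q)=\frac12\ln\det Q-\frac1\theta\sum_ix_i^\theta(a_i^\top Qa_i)^{\theta/2},\qquad \Psi(x)=\max_{Q\succ0}F(x,Q)-\frac1N\sum_i\ln x_i .$$
The maximizer $Q$ is unique, as we show below. At a given $x$, define
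$$u_i=x_ia_i,\qquad w_i=(u_i^\top Qu_i)^{\theta/2},\qquad\omega_i=w_i+\frac1N,\qquad\langle v,v'\rangle_\omega=\sum_i\omega_iv_iv_i'.$$

> **Algorithm 1: FTRL with Lewis weights**
>
> **Define:** $\sigma=1/(201L)$ and $\eta=\sigma\sqrt{m/(NT)}$.
>
> For $t=1,\dots,T$:
> 1. Compute $x_t=\arg\min_{x\in\Omega}\sum_{s<t}\langle\hat c_s,x\rangle+\Psi(x)/\eta$ and its weights $\omega$.
> 2. Independently for each $i$, set $\xi_i=1/\omega_i$ with probability $\omega_i/(1+\omega_i)$, and $\xi_i=-1$ otherwise.
> 3. Let $\zeta$ be the $\omega$-orthogonal projection of $\xi$ onto $W=\{v:A(x_t\circ v)=0\}$. Put $z=x_t\circ(\mathbf 1+\sigma\zeta)$.
> 4. If $z\ge0$, play $z$ and set $\hat c_{t,i}=\ell_t\,\omega_i\zeta_i/(\sigma x_{t,i})$. Otherwise play $x_t$ and set $\hat c_t=0$.

**Theorem 1.** *Algorithm 1 has $\mathrm{Reg}=O(\sqrt{mNT}\,\ln^2(NT))$.*

The proof uses one lemma about the regularizer and one about the sampling. Write $D_\Psi$ for the Bregman divergence of $\Psi$.

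**Lemma 1.** *The maximizer $Q$ exists and is unique, and $\Psi$ is convex and differentiable on $\{x>0\}$. Moreover:*

*(a) The unit vectors $\hat u_i=Q^{1/2}u_i/w_i^{1/\theta}$ satisfy $\sum_iw_i\hat u_i\hat u_i^\top=I$. In particular, $w_i\le1$.*

*(b) $\Psi(x')-\Psi(x)\le(m+1)L$ for $x,x'\in\Omega$.*

*(c) If $-1<v_i\le1$ for all $i$, then $D_\Psi(x\circ(\mathbf 1+v),x)\ge\|v\|_\omega^2/(24L)$.*

*Proof.* The $u_i$ span $\mathbb R^m$, so $\sum_i(u_i^\top Qu_i)^{\theta/2}$ is at least a positive multiple of $(\operatorname{tr}Q)^{\theta/2}$. Hence $F\to-\infty$ when $\operatorname{tr}Q\to\infty$ or $\det Q\to0$, locally uniformly in $x$. A maximizer therefore exists, and stationarity gives
$$Q=\Big(\sum_i(u_i^\top Qu_i)^{\theta/2-1}u_iu_i^\top\Big)^{-1}.\tag{2}$$
This is (a). If $e^{-s}Q'\preceq Q\preceq e^sQ'$, the corresponding right sides of (2) satisfy the same relation with $(1-\theta/2)s$ in place of $s$. Thus (2) has only one solution.

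Each $F(\cdot,Q)$ is convex, so $G=\max_QF(\cdot,Q)$ is convex. By Danskin's theorem it is differentiable, with $\nabla G(x)=\nabla_xF(x,Q)$ at the maximizer.

The function $G$ is nonincreasing in each coordinate, and rescaling $Q$ shows that $G(sx)=G(x)-m\ln s$. By (1), $G$ varies by at most $mL$ on $\Omega$. The log-barrier term varies by at most $L$. This proves (b).

For (c), fix the maximizer $Q$ at $x$. The function $F(\cdot,Q)$ lies below $G$ and has the same value and gradient at $x$. Consequently,
$$D_\Psi(x\circ(\mathbf 1+v),x)\ge\sum_i\Big[w_i\Big(v_i-\frac{(1+v_i)^\theta-1}{\theta}\Big)+\frac{v_i-\ln(1+v_i)}N\Big].$$
Each summand and its first derivative vanish at zero. Its second derivative on $(-1,1]$ is at least $(1-\theta)\omega_i/4\ge\omega_i/(12L)$. ∎

**Lemma 2.** *Conditionally on the past, the following hold in each round.*

*(a) $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|_\omega^2\le N$, and $\mathbb E[\zeta\langle\zeta,v\rangle_\omega]=v$ for $v\in W$.*

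*(b) Always, $\|\zeta\|_\infty\le35N$ and $|\langle\zeta,v\rangle_\omega|\le2N\|v\|_\infty$ for $v\in W$.*

*(c) $\Pr(z\notin\mathcal P)\le2N(NT)^{-8}$ and $\Pr(\|\zeta\|_\omega^2>10NL)\le(NT)^{-8}$.*

*Proof.* We have $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1/\omega_i$, $|\xi_i|\le N$ and $\omega_i|\xi_i|\le2$. Also $\|\zeta\|_\omega\le\|\xi\|_\omega$, and $\langle\zeta,v\rangle_\omega=\langle\xi,v\rangle_\omega$ for $v\in W$. These facts give (a) and the second part of (b).

Let $S=\sum_ju_ju_j^\top/\omega_j$. The projection is $\zeta_i=\xi_i-R_i$, where
$$R_i=\sum_j\frac{u_i^\top S^{-1}u_j}{\omega_i}\,\xi_j .$$
Indices with $w_j<1/(2N)$ contribute at most $I/2$ to the identity in Lemma 1(a). Every other index has $\omega_j\le3w_j$ and $w_j^{2/\theta-2}=w_j^{1/\ln(2N)}\ge1/e$. Therefore
$$Q^{1/2}SQ^{1/2}=\sum_j\frac{w_j^{2/\theta}}{\omega_j}\hat u_j\hat u_j^\top\succeq\frac I{6e},\qquad\text{so}\qquad u_i^\top S^{-1}u_i\le6e\,w_i^{2/\theta}\le17\omega_i^2 .$$
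It follows that $\operatorname{Var}R_i=u_i^\top S^{-1}u_i/\omega_i^2\le17$. By Cauchy–Schwarz, each summand of $R_i$ has absolute value at most $17\omega_j|\xi_j|\le34$. This completes (b).

Bernstein's inequality now gives $\Pr(|R_i|>200L)\le2e^{-8L}$. If none of these events occurs, then $\zeta_i\ge-201L$ for all $i$, and $z\in\mathcal P$.

Finally, $\|\xi\|_\omega^2/N$ is a sum of independent variables in $[0,1]$ with total mean $1$. It exceeds $10L$ with probability at most $e^{e-1-10L}\le(NT)^{-8}$. ∎

*Proof of Theorem 1.* We may assume that
$$384L^2\sqrt{mN/T}\le1,\tag{3}$$
since otherwise $\mathrm{Reg}\le2T$ suffices. Moving the comparator into $\Omega$ costs at most $2$ in total, so fix $x^*\in\Omega$.

*Bias.* Condition on the past and write $x^*-x_t=x_t\circ v$. Then $v\in W$, and $\|v\|_\infty\le NT$ by (1). We have
$$\mathbb E\langle\hat c_t,x^*-x_t\rangle=\mathbb E\Big[\mathbf 1\{z\in\mathcal P\}\big(\sigma^{-1}\langle c_t,x_t\rangle+\langle c_t,x_t\circ\zeta\rangle\big)\langle\zeta,v\rangle_\omega\Big].$$
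Without the indicator, this equals $\langle c_t,x^*-x_t\rangle$ by Lemma 2(a). For $\zeta\ne0$, both points $x_t\circ(\mathbf 1\pm\zeta/\|\zeta\|_\infty)$ lie in $\mathcal P$, so $|\langle c_t,x_t\circ\zeta\rangle|\le\|\zeta\|_\infty$. The indicator thus changes the expectation by at most
$$2N(NT)^{-8}(201L+35N)\,2N^2T=O(1/T).$$
The same bounds show that the played point has expected cost $\langle c_t,x_t\rangle+O(1/T)$. It remains to bound $\mathbb E\sum_t\langle\hat c_t,x_t-x^*\rangle$.

*Decomposition.* Let $\Phi_t$ be the objective in step 1. Optimality of $x_t$ gives
$$\Phi_{t+1}(x_{t+1})\ge\Phi_t(x_t)+\langle\hat c_t,x_{t+1}\rangle+D_\Psi(x_{t+1},x_t)/\eta.$$
Sum over $t$, and use $\Phi_{T+1}(x_{T+1})\le\Phi_{T+1}(x^*)$ and Lemma 1(b). This yields
$$\sum_t\langle\hat c_t,x_t-x^*\rangle\le\frac{(m+1)L}\eta+\sum_tH_t(v_t),\tag{4}$$
where $x_{t+1}=x_t\circ(\mathbf 1+v_t)$ and
$$H_t(v)=-\langle\hat c_t,x_t\circ v\rangle-D_\Psi(x_t\circ(\mathbf 1+v),x_t)/\eta .$$

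*Stability.* Put $\Gamma=|\ell_t|\,\|\zeta\|_\omega/\sigma$, so that $\mathbb E\Gamma^2\le2N/\sigma^2$. On the ball $\|v\|_\omega\le N^{-1/2}$ we have $\|v\|_\infty\le1$, and Lemma 1(c) gives
$$H_t(v)\le\Gamma\|v\|_\omega-\frac{\|v\|_\omega^2}{24L\eta}\le6L\eta\Gamma^2.\tag{5}$$
Suppose that $|\ell_t|\le5\sqrt L$ and $\|\zeta\|_\omega^2\le10NL$. Then $\Gamma\le16L\sqrt N/\sigma$. By (3), the middle expression in (5) is nonpositive on the boundary of the ball. Since $H_t$ is concave and $H_t(0)=0$, it is also nonpositive outside the ball. Hence $H_t(v_t)\le6L\eta\Gamma^2$.

The supposition fails with probability at most $3(NT)^{-8}$. In that case we use $H_t(v_t)\le2N^2T|\ell_t|/\sigma$, which follows from (1) and Lemma 2(b). By Cauchy–Schwarz, this contributes $O(L/T)$ in expectation.

Substituting in (4), we obtain
$$\mathrm{Reg}\le\frac{2mL}\eta+\frac{12L\eta NT}{\sigma^2}+O(L)=O(L^2\sqrt{mNT}).\qquad∎$$

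**Running time.** Iterating (2) converges geometrically. It yields $\Psi$ and its gradient, whose coordinates are $-\omega_i/x_i$. After rescaling coordinates by $x^\circ$, we have $\Omega\subseteq[1/T,N]^N$. On this set, $\Psi$ is $N^{-3}$-strongly convex and $\mathrm{poly}(N,T)$-Lipschitz. The ellipsoid method therefore solves step 1 to accuracy $\delta$ in time polynomial in $T$, the input length and $\ln(1/\delta)$.

Inverse polynomial accuracy is enough. The identities in Lemma 2(a) hold for any positive weights, the inequality $6e<17$ has slack, and the local norms change by a negligible factor.

## 5 Finite Supports

With $M\ge K$ atoms, couplings are nonnegative matrices with $N=MK$ entries, subject to $m=M+K-1$ independent equations. Theorem 1 is nearly tight for these polytopes.

**Theorem 2.** *Let $M\ge K\ge2$. For any marginals with $M$ and $K$ atoms, Algorithm 1 has regret $O(M\sqrt{KT}\ln^2(MT))$. For uniform marginals, every learner has regret at least $\min\{T,M\sqrt{KT}\}/128$ on some fixed cost.*

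We prove the lower bound in a form that also covers continuous marginals. Given partitions $(U_i)$ and $(V_j)$ of the two spaces, let $\mu_i$ and $\nu_j$ be the conditional distributions on their cells. A nonnegative matrix $P$ with row sums $\mu(U_i)$ and column sums $\nu(V_j)$ defines the *block coupling* $\sum_{ij}P_{ij}\,\mu_i\otimes\nu_j$.

**Lemma 3.** *Suppose that $\mu(U_i)=1/M$ and $\nu(V_j)=1/K$, with $M\ge K\ge2$. Let $\beta_{ij}$ take values in $[0,1]$, vanish outside $U_i\times V_j$, and have mean at least $0.98$ under $\mu_i\otimes\nu_j$. If $0<\Delta\le\min\{1,\frac M8\sqrt{K/T}\}$, then every learner has regret at least $\Delta T/16$ on some cost $c=-\Delta\sum_i\beta_{i,j(i)}$.*

*Proof.* Draw $j(1),\dots,j(M)$ independently and uniformly, and let $n_j=|\{i:j(i)=j\}|$. We call $-\int c\,d\pi$ the reward of $\pi$.

Place mass $\min\{1/M,1/(Kn_{j(i)})\}$ on each entry $(i,j(i))$. No marginal is exceeded, so this extends to a block coupling. The mass placed is $1-\frac12\sum_j|n_j/M-1/K|$. By the binomial variance formula and $M\ge K$, its expectation is at least
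$$1-\tfrac12\sqrt{1-1/K}\ge1/K+0.146 .$$
The optimal reward is therefore at least $\Delta(1/K+1/8)$ in expectation.

For the learner, put $f_{ij}=\frac MT\sum_t\int\beta_{ij}\,d\pi_t$. The first marginal forces $\sum_j\int\beta_{ij}\,d\pi_t\le1/M$, so $\sum_jf_{ij}\le1$. Fix $i$ and all $j(i')$ with $i'\ne i$. Let $\mathbb P_j$ be the law of the interaction when $j(i)=j$, and let $\mathbb P_0$ be its law when the $i$-th term of $c$ is removed. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\Delta^2}2\,\mathbb E_0\sum_t\Big(\int\beta_{ij}\,d\pi_t\Big)^2\le\frac{\Delta^2T}{2M^2}\,\mathbb E_0f_{ij}.$$
The inequalities of Pinsker and Jensen give
$$\frac1K\sum_j\mathbb E_jf_{ij}\le\frac1K+\frac\Delta{2M}\sqrt{\frac TK}\le\frac1K+\frac1{16}.$$
The learner's total reward is $\frac{\Delta T}M\sum_if_{i,j(i)}$, so its average regret is at least $\Delta T/16$. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, apply Lemma 3 to the indicators of single entries, with the largest allowed $\Delta$. ∎

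## 6 Continuous Marginals

Divide both cubes into grid cells of side $h=1/n$, and discard cells of mass zero. The cost of a block coupling is exactly linear in its matrix $P$. We can therefore run Algorithm 1 on these matrices without any misspecification of the feedback.

**Theorem 3.** *Let $c_t\in\mathcal H^\alpha$ and $n=\lceil T^{1/(2\alpha+2p+q)}\rceil$.*

*(a) Suppose that $\alpha\le1$, or that $\alpha\le2$ and both marginals have densities at most $B$. Algorithm 1 on block couplings has*
$$\mathrm{Reg}=O\big(T^{1-\frac\alpha{2\alpha+2p+q}}\ln^2T\big).$$

*(b) For any $\alpha>0$ and any marginals with densities in $[1/B,B]$, every learner has regret $\Omega\big(T^{1-\frac\alpha{2\alpha+2p+q}}\big)$ on some fixed cost in $\mathcal H^\alpha$.*

Given the cell masses, the running time is polynomial in $T$. A method with regret $\tilde O(d\sqrt T)$, applied to its best grid, would have $2q$ in place of $q$ in the exponent.

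For $\alpha>1$, the cost can still vary by order $h$ inside a block. The next lemma shows that this first-order variation averages out at an optimal plan.

**Lemma 4.** *Under the assumptions of Theorem 3(a), every $c\in\mathcal H^\alpha$ has a block coupling whose cost is within $O(h^\alpha)$ of the optimum.*

*Proof.* Draw $(X,Y)$ from an optimal coupling $\pi^*$. Given this pair, draw $X'$ and $Y'$ independently from $\mu$ and $\nu$ conditioned on the cells of $X$ and $Y$. The law of $(X',Y')$ is a block coupling. For $\alpha\le1$, the claim is immediate.

For $1<\alpha\le2$, Taylor's theorem gives
$$c(X',Y')-c(X,Y)\le\nabla_xc(X,Y)\cdot(X'-X)+\nabla_yc(X,Y)\cdot(Y'-Y)+O(h^\alpha).$$
We bound the expectation of the first term. The second is handled in the same way.

By Kantorovich duality [20, Theorem 5.10], there are continuous $\varphi,\psi$ with $\varphi(x)+\psi(y)\le c(x,y)$, and equality holds on the support of $\pi^*$. For $(x,y)$ in that support and $z\in[0,1]^p$, it follows that
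$$\varphi(z)\le\varphi(x)+\nabla_xc(x,y)\cdot(z-x)+C_0|z-x|^\alpha,$$
where $C_0\ge1$ is a constant. Define
$$\Lambda=C_0h^{\alpha-2},\qquad f_0(x)=\Lambda|x|^2-\varphi(x),\qquad g(x,y)=2\Lambda x-\nabla_xc(x,y).$$
Since $s^\alpha\le h^\alpha+h^{\alpha-2}s^2$, we get $f_0(z)\ge f_0(x)+g(x,y)\cdot(z-x)-C_0h^\alpha$. Thus
$$f(z)=\sup_{(x,y)\in\operatorname{supp}\pi^*}\big[f_0(x)+g(x,y)\cdot(z-x)\big]$$
is convex and $O(\Lambda)$-Lipschitz on $\mathbb R^p$, with $f\le f_0+C_0h^\alpha$ on the cube. Taking $z=2X-X'$ gives
$$g(X,Y)\cdot(X-X')\le f(2X-X')-f(X)+C_0h^\alpha .$$
Also, $\mathbb E[X\cdot(X-X')]=\frac12\mathbb E|X-X'|^2\ge0$. Hence
$$\mathbb E[\nabla_xc(X,Y)\cdot(X'-X)]\le\mathbb E[f(2X-X')-f(X)]+C_0h^\alpha.\tag{6}$$

Condition on $X\in U$, where the cell $U$ has center $x_U$. Subtract from $f$ a supporting affine function at $x_U$, leaving a convex function $f_U\ge0$ that vanishes at $x_U$. The variables $2X-X'$ and $X$ have the same conditional mean. So the conditional expectation of $f(2X-X')-f(X)$ is at most that of $f_U(2X-X')$.

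With $k=2p$, the point $2X-X'$ lies in the convex hull of the points $x_U\pm khe_l$, $l\le p$. Bounding $f_U$ by the sum of its values at these points gives
$$f_U(2X-X')\le\sum_{l=1}^p\big[f(x_U+khe_l)-2f(x_U)+f(x_U-khe_l)\big].$$
Each bracket is nonnegative. Along a grid line in direction $l$, the $l$-th brackets telescope to at most $2k$ first differences of $f$, each of size $O(\Lambda h)$. There are $h^{1-p}$ such lines, and $\mu(U)\le Bh^p$. The right side of (6) is therefore $O(\Lambda h^2+h^\alpha)=O(h^\alpha)$. ∎

*Proof of Theorem 3.* For (a), apply Lemma 4 to $\frac1T\sum_tc_t\in\mathcal H^\alpha$. Apply Theorem 1 with $N\le n^{p+q}$ and $m\le2n^p$; if the polytope is a single point, there is nothing to learn. The regret is
$$O\big(Tn^{-\alpha}+n^{p+q/2}\sqrt T\ln^2T\big),$$
which is the claimed bound.

For (b), cut each cube into $n$ slabs of equal mass along its first coordinate. Cut each slab in the same way along the second coordinate, and continue. This gives $M=n^p$ and $K=n^q$ boxes of equal mass, with sides between $1/(B^2n)$ and $B^2/n$.

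Fix a smooth $\beta$ with values in $[0,1]$, compact support in $(0,1)^{p+q}$, and integral at least $1-0.02/B^4$. Let $\beta_{ij}$ be its affine rescaling to $U_i\times V_j$. Take $\Delta=\kappa n^{-\alpha}$ for a small constant $\kappa\le1/8$. The costs in Lemma 3 then belong to $\mathcal H^\alpha$, and our choice of $n$ ensures $\Delta\le\frac M8\sqrt{K/T}$. The lemma gives regret $\Omega(Tn^{-\alpha})$. ∎

## 7 Entropic Regularization

For $\lambda>0$, the objective is strongly convex and the optimal plan inherits the smoothness of the cost. The approximation error is then squared, and a separate exploration phase is enough.

**Theorem 4.** *Fix $\lambda>0$ and $\alpha>0$, and let $\mu,\nu$ be uniform on their cubes. In the stochastic case, the minimax regret over $\mathcal H^\alpha$ is*
$$\Omega\big(T^{1-\frac{2\alpha}{4\alpha+2p+q}}\big)\quad\text{and}\quad O\big(T^{1-\frac{2\alpha}{4\alpha+2p+q}}\ln^2T\big).$$

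Both proofs use the grid with $n=1/h=\lceil T^{1/(4\alpha+2p+q)}\rceil$.

*Proof of the upper bound.* On each cell, take the tensor Bernstein polynomials of degree $r$ in each coordinate, extended by zero. This gives functions $B_1,\dots,B_M$ and $B'_1,\dots,B'_K$, where $M=((r+1)n)^p$ and $K=((r+1)n)^q$. Each family is nonnegative, sums to one, and has equal integrals.

A matrix $P\ge0$ with row sums $1/M$ and column sums $1/K$ defines a coupling with density
$$\rho_P(x,y)=MK\sum_{ij}P_{ij}B_i(x)B'_j(y)\le K.$$
Write $J(P)$ for its objective. Its transport cost is a constant plus $\langle\tilde c,P\rangle$, for a matrix $\tilde c$ with zero row and column sums. Equivalence of norms on each rescaled cell gives $\|P-P'\|_1=O(\|\rho_P-\rho_{P'}\|_{L^1})$.

> **Algorithm 2: Entropic transport**
>
> 1. For $T_0=\lceil M\sqrt{KT}\rceil$ rounds, or until time runs out, draw a uniformly random map $j_t:[M]\to[K]$ that takes each value $M/K$ times. Play $\rho_P$ with $P_{i,j_t(i)}=1/M$.
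> 2. Set $\hat c_{ij}=\frac{M-1}{T_0}\sum_{t\le T_0}\ell_t\,(K\mathbf 1\{j_t(i)=j\}-1)$.
> 3. In the remaining rounds, play $\rho_{\hat P}$, where $\hat P$ minimizes $\langle\hat c,P\rangle+\lambda\int\rho_P\ln\rho_P$.

*Estimation.* Given $j_t(i)=j$, any other row $i'$ has $\mathbb E\,\tilde c_{i',j_t(i')}=-\tilde c_{i'j}/(M-1)$. Summing over rows gives
$$\mathbb E[\ell_t\mid j_t(i)=j]-\mathbb E\ell_t=\tilde c_{ij}/(M-1),$$
so $\hat c$ is unbiased for $\tilde c$. Each summand in step 2 has $k$-th absolute moment at most $k!\,C^kK^{k-1}$. Since $T_0\ge K$, Bernstein's inequality and a union bound yield
$$\mathbb E\|\hat c-\tilde c\|_\infty^2=O(M^2K\ln^2T/T_0).$$
By Pinsker's inequality, $\int\rho\ln\rho$ is $1$-strongly convex in $L^1$. For every feasible $P$, we therefore have
$$J(\hat P)-J(P)\le\langle\tilde c-\hat c,\hat P-P\rangle-\frac\lambda2\|\rho_{\hat P}-\rho_P\|_{L^1}^2\le O(\|\hat c-\tilde c\|_\infty^2).$$

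*Approximation.* For a bounded cost, the optimal coupling $\pi^*$ has density
$$\rho^*(x,y)=\frac{e^{-c(x,y)/\lambda}}{f_1(x)f_2(y)},$$
with $f_1,f_2$ bounded above and away from zero [12]. It follows that $J(\pi)-J(\pi^*)=\lambda\,\mathrm{KL}(\pi\|\pi^*)$ for every coupling $\pi$.

The marginal conditions read $f_1=\int e^{-c/\lambda}f_2^{-1}\,dy$ and $f_2=\int e^{-c/\lambda}f_1^{-1}\,dx$. Use them to define $f_1,f_2$ everywhere, and normalize so that $\int f_2^{-1}=1$. These equations bound first $f_1$ and then $f_2$, from below and in Hölder norm, uniformly over $c\in\mathcal H^\alpha$. Such bounds then hold for $\rho^*$ as well.

On each product cell, replace $\rho^*$ by its degree-$r$ Taylor polynomial at the center. The result $\rho_h$ is uniformly within $O(h^\alpha)$ of $\rho^*$. Its coefficients in the basis $B_iB'_j$ are within $O(h)$ of the values of $\rho^*$ at the centers.

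The marginal errors $e_1(x)=\int\rho_h\,dy-1$ and $e_2(y)=\int\rho_h\,dx-1$ are piecewise polynomials of size $O(h^\alpha)$. Their Bernstein coefficients are thus $O(h^\alpha)$. The function
$$\rho_h-e_1-e_2+\int e_1$$
has uniform marginals, and its coefficients are positive once $T$ exceeds a constant. It therefore equals $\rho_P$ for a feasible $P$. Bounding KL by the $\chi^2$ divergence gives $J(P)-J(\pi^*)=O(h^{2\alpha})$.

Each exploration round has regret at most $2+\lambda\ln K$. The total regret is $O(M\sqrt{KT}\ln^2T+Th^{2\alpha})$, as claimed. ∎

*Proof of the lower bound.* Now let $M=n^p$ and $K=n^q$. Fix a nonzero smooth $\beta$ with compact support in $(0,1)^{p+q}$ and $|\beta|\le1$. Choose it to be odd under each of the reflections $x_1\mapsto1-x_1$ and $y_1\mapsto1-y_1$. Let $\beta_k$ be its rescaling to the $k$-th product cell.

For $s\in\{\pm1\}^{MK}$ and $\Delta=\kappa h^\alpha$, define
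$$\rho_s=1+\Delta\sum_ks_k\beta_k,\qquad c_s=-\lambda\ln\rho_s .$$
For a small constant $\kappa\le1/2$, we have $c_s\in\mathcal H^\alpha$. By oddness, $\rho_s$ has uniform marginals. Playing a density $\rho$ then incurs regret $\lambda\,\mathrm{KL}(\rho\|\rho_s)$, and playing a coupling without a density incurs infinite regret. We may assume that the total regret is at most $\lambda T\Delta^2$ for every $s$, since otherwise we are done.

Write $\int_k$ for the integral over cell $k$, and put $d_k^s(\rho)=\int_k(\sqrt\rho-\sqrt{\rho_s})^2$. Then $\sum_kd_k^s(\rho)\le\mathrm{KL}(\rho\|\rho_s)$. Any coupling gives a cell mass at most $1/M$, so Cauchy–Schwarz yields $(\int_k|\rho-\rho_s|)^2\le4d_k^s(\rho)/M$. Hence
$$\sum_k\Big(\int_k|\rho-1|\Big)^2\le\frac{8\,\mathrm{KL}(\rho\|\rho_s)+2\Delta^2}M.\tag{7}$$

Let $s^k$ be $s$ with its $k$-th sign flipped. The function $c_s-c_{s^k}$ is supported on cell $k$, is bounded by $4\lambda\Delta$, and integrates to zero by oddness. The flip therefore changes the mean feedback by at most $4\lambda\Delta\int_k|\rho-1|$. By (7), the laws of the interaction satisfy
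$$\frac1{MK}\sum_k\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^k})\le\frac{80\lambda^2\Delta^4T}{M^2K}\le80\lambda^2\kappa^4\le\frac12$$
for small $\kappa$. Their average total variation distance is at most $1/2$.

On the other hand, every density $\rho$ satisfies
$$d_k^s(\rho)+d_k^{s^k}(\rho)\ge\frac12\int_k(\sqrt{\rho_s}-\sqrt{\rho_{s^k}})^2\ge\frac{\Delta^2\|\beta\|_2^2}{2MK}.$$
For the density played in any round, $\mathbb E_sd_k^s+\mathbb E_{s^k}d_k^{s^k}$ is thus at least this quantity times $1-\mathrm{TV}(\mathbb P_s,\mathbb P_{s^k})$. Average over $s$ and sum over cells and rounds. The average regret is at least $\lambda T\Delta^2\|\beta\|_2^2/8=\Omega(Th^{2\alpha})$. ∎

## 8 Discussion

The quantity $M\sqrt{KT}$ drives all three rates. A row carries only a $1/M$ share of the total cost and has $K$ possible destinations, so detecting a difference $\Delta$ takes about $M^2K/\Delta^2$ rounds. All rows can be tested at once, provided that the perturbed plan stays feasible. Lewis weights make this possible at every iterate and for arbitrary marginals.

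Theorem 1 also applies when the learner must play a vertex and observes its exact cost. It can decompose each $z_t$ into vertices and sample one of them, which introduces only centered, $1$-subgaussian noise.

**Future Directions.** We do not determine the Kantorovich rate for $\alpha>2$. There, Theorem 3(b) and the upper bound for $\alpha=2$ remain valid but do not match. Theorem 4 leaves open adversarial costs, general marginals and the dependence on $\lambda$. Our guarantees hold in expectation, and we do not know which logarithmic factors are necessary.

**Conclusion.** We have determined the minimax regret of bandit optimal transport, up to logarithmic factors, for finite supports, for Hölder costs of order at most two, and for the stochastic entropic problem at every smoothness. In the first two settings, these rates are attainable in polynomial time against adversarial costs.

## References

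[1] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

[2] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.

[3] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[4] S. Bubeck, M. B. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[5] G. Carlier, V. Duval, G. Peyré, B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.

[6] G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.

[7] N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. *J. Comput. Syst. Sci.*, 2012.

[8] Y. Chen, A. Cuellar, H. Luo, J. Modi, H. Nemlekar, S. Nikolaidis. Fair contextual multi-armed bandits: Theory and experiments. arXiv:1912.08055, 2019.

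[9] A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.

[10] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[11] L. Croissant. Bandit optimal transport. arXiv:2502.07397, 2025.

[12] S. Di Marino, A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.*, 2020.

[13] A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. AISTATS, 2019.

[14] E. Hazan, Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

[15] S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.

[16] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Improved regret bounds for bandit combinatorial optimization. NeurIPS, 2019.

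[17] Y. T. Lee, A. Sidford. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.

[18] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[19] A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. COLT, 2025.

[20] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
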